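# A Short Proof of the Accuracy Guarantee for Level Set Estimation with Trust Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation (LSE) uses a small number of noisy evaluations to decide where an unknown function lies above a threshold. For high-dimensional inputs, Ngo et al. (2026) introduced the algorithm TRLSE and bounded its classification error outside its trust regions by $(\beta/\kappa_g)\sqrt{C_1\gamma_N/N}$, with probability at least $\Phi(\beta)$ at each point. We prove this guarantee, with the same constant and confidence level, from one volume estimate and one chain of inequalities. The proof needs neither the chain rule nor the submodularity theorem for mutual information, and it drops an auxiliary assumption of the original analysis. It also gives the tighter bound conjectured by Ngo et al., without the further assumption they proposed for it.

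## 1 Introduction

Let $f$ be a function that is costly to evaluate and let $h$ be a threshold. An LSE algorithm spends a limited budget of evaluations and then predicts, for each input $\mathbf x$, whether $f(\mathbf x)\ge h$. Typically it models $f$ by a Gaussian process (GP) and chooses each query with an *acquisition function* (AF). TRLSE (Ngo et al., 2026) uses two AFs: a local one samples inside a collection of trust regions (TRs), and a global one places new TRs. Its main guarantee bounds the error outside the TRs in terms of the number $N$ of TRs created.

The original proof, the only one we know of, spends most of its effort on two difficulties. First, it squares the acquisition values before comparing them with posterior variances. The values must therefore be non-negative, which takes a lemma and an assumption that is absent from the theorem's statement. Second, the $N$ global queries are interleaved with local ones. The proof decomposes the information gain of the whole run and then separates the two kinds of query by submodularity.

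Both difficulties can be avoided. If acquisition values are replaced by standard deviations *before* anything is squared, their signs do not matter. If queries are represented by vectors, each posterior variance determines the distance from one vector to the span of the earlier ones. Deleting the local queries can only increase these distances.

This paper makes three contributions:

1. We give a short, self-contained proof of the accuracy guarantee of TRLSE under fewer assumptions.
2. We show that the guarantee persists when the classifier is updated with later observations.
3. We obtain the conjectured bound in terms of the total number of evaluations by changing one index set in the proof.

## 2 Related Works

**Level Set Estimation.** The Straddle AF is due to Bryan et al. (2005). Gotovos et al. (2013) analyzed a confidence-bound variant by passing from acquisition values to posterior variances and then to information gain, following Srinivas et al. (2010). Ngo et al. (2026) use this general plan, and so do we. Inatsu et al. (2024) bound the expected loss of the posterior-mean classifier, including at the last iteration, for a randomized Straddle AF maximized over the whole domain.

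**Variance Sums and Volumes.** The bound on a sum of posterior variances by $C_1\gamma_N$ comes from Lemmas 5.3 and 5.4 of Srinivas et al. (2010). Our use of Bernoulli's inequality is their scalar estimate in exponential form. The version for a subsequence of queries is also known: it occurs in the proof of Ngo et al., and related subsequence arguments are used by Cai et al. (2021) and Iwazaki (2025). We derive it directly from the classical base-times-height formula. That view of kernel determinants, and its link to GP variances, is familiar from determinantal point processes (Kulesza and Taskar, 2012; Hennig and Garnett, 2016).

**Sequential Design.** Additional data cannot increase the expected risk of a Bayes decision. Bect et al. (2019) develop this principle for GP-based designs, and Corollary 4.3 is an instance of it.

## 3 Methodology

### 3.1 Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be compact and let $f\sim\mathcal{GP}(0,k)$ for a fixed kernel with $k(\mathbf x,\mathbf x)\le1$. This is the model of Srinivas et al. (2010), from which Ngo et al. take their constant $C_1$. Each evaluation is corrupted by independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

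List all queries of a run in order as $\mathbf z_1,\mathbf z_2,\dots$. Let $\mathcal F_j$ be the history up to and including the selection of $\mathbf z_j$, before its value is observed. Queries depend on $f$ only through earlier observations, so the usual GP regression formulas apply. Given $\mathcal F_j$, the value $f(\mathbf x)$ is Gaussian with mean $\mu_j(\mathbf x)$ and variance

$$
\sigma_j^2(\mathbf x)=k(\mathbf x,\mathbf x)-\mathbf k_j(\mathbf x)^\top(K_j+\sigma^2I)^{-1}\mathbf k_j(\mathbf x)\in[0,1], \tag{1}
$$

where $K_j=[k(\mathbf z_i,\mathbf z_l)]_{i,l<j}$ and $\mathbf k_j(\mathbf x)=[k(\mathbf z_i,\mathbf x)]_{i<j}$.

We write $\Phi$ for the standard normal CDF. The maximum information gain of $N$ noisy observations and the constant $C_1$ are

$$
\gamma_N=\sup_{\mathbf w_1,\dots,\mathbf w_N\in\mathcal X}\frac12\log\det\!\big(I+\sigma^{-2}[k(\mathbf w_i,\mathbf w_l)]_{i,l\le N}\big),\qquad C_1=\frac{2}{\log(1+\sigma^{-2})}. \tag{2}
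$$

### 3.2 Trust-region Level Set Estimation

TRLSE starts from TRs with random centers. In each iteration it moves and resizes the TRs, replaces those that have become too small, and makes one local query inside their union. The center of a replacement is found by approximately maximizing the global Straddle AF outside the current TRs, and $f$ is then evaluated there. For a confidence parameter $\beta>0$, the global AF in force when $\mathbf z_j$ is selected is

$$
a_j(\mathbf x)=\beta\sigma_j(\mathbf x)-|\mu_j(\mathbf x)-h|. \tag{3}
$$

Outside the TRs, a point receives the label $+1$ (superlevel) if its global posterior mean is at least $h$, and $-1$ (sublevel) otherwise. The rules for updating TRs and choosing local queries play no part in the analysis.

We use the following notation:

- $\bar{\mathbf x}_n=\mathbf z_{j_n}$ is the point at which the $n$-th TR is created.
- $a_g(\bar{\mathbf x}_n)=a_{j_n}(\mathbf z_{j_n})$ is its global acquisition value when selected.
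- $A_N=\frac1N\sum_{n=1}^N a_g(\bar{\mathbf x}_n)$ is the running average.
- $\bar{\mathcal U}_T$ is the complement of the TRs when $\bar{\mathbf x}_N$ is selected, $T$ being the current iteration.

The proof is the same whether or not the initial random centers are counted among the $\bar{\mathbf x}_n$.

## 4 Theoretical Analysis

This section states the results. Appendix A proves them in full.

### 4.1 Guarantee for Classification Accuracy

#### 4.1.1 Accuracy Definition

**Definition 4.1.** A label $\xi\in\{+1,-1\}$ for a point $\mathbf x$ is *$\epsilon$-accurate* if its signed error satisfies $\xi\,(h-f(\mathbf x))\le\epsilon$.

This is the pointwise notion of Ngo et al., with its superlevel and sublevel cases written as one inequality.

#### 4.1.2 Accuracy Guarantee for TRLSE

**Theorem 4.2** (Ngo et al., 2026, Theorem 4.3). *Run TRLSE with the Straddle AF, let $\kappa_g\in(0,1]$, and put $m=j_N$. Suppose that*

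$$
\kappa_g\sup_{\mathbf x\in\bar{\mathcal U}_T}a_m(\mathbf x)\le a_g(\bar{\mathbf x}_N)\le A_N. \tag{4}
$$

*Then, for each $\mathbf x\in\bar{\mathcal U}_T$, the label given by $\mu_m$ is $\epsilon_N$-accurate with probability at least $\Phi(\beta)$ given $\mathcal F_m$, where*

$$
\epsilon_N=\frac{\beta}{\kappa_g}\sqrt{\frac{C_1\gamma_N}{N}}.
$$

The inequalities in (4) are the two hypotheses of the original theorem, except that the first is required only at $n=N$. As in the original proof, the posterior, the domain and the classifier are those in force when $\bar{\mathbf x}_N$ is selected. Both (4) and the event $\mathbf x\in\bar{\mathcal U}_T$ are determined by $\mathcal F_m$, so the probability bound also holds on average over the runs in which they occur.

**Proof sketch.** The Straddle value at $\mathbf x$ is the $\Phi(\beta)$-quantile of the signed error at $\mathbf x$. By (4), it is at most $\beta/\kappa_g$ times the mean posterior standard deviation at the $N$ centers. These standard deviations give lower bounds on the heights of a parallelepiped whose volume is at most $e^{\gamma_N}$, and this bounds their mean.

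The table shows what becomes of each part of the original argument.

| Ngo et al. (2026), Appendix A.2 | Present proof |
|---|---|
| Assumption that uncertain points always remain inside and outside the TRs | Not needed |
| Lemma on non-negativity of acquisition values | Not needed |
| Lemma bounding $A_N$, using Lemmas 5.3 and 5.4 of Srinivas et al. and submodularity (Krause and Guestrin, 2005) | The volume estimate (6) and Cauchy–Schwarz |
| Two-case lemma linking acquisition values to accuracy | The first inequality of (7) |

#### 4.1.3 Practical Considerations

TRLSE continues to collect data after selecting $\bar{\mathbf x}_N$, so the classifier it returns differs from the one in Theorem 4.2. Straddle values can increase in the meantime, but the guarantee is preserved.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, for each $\mathbf x\in\bar{\mathcal U}_T$, the label given by the global posterior mean at termination is also $\epsilon_N$-accurate with probability at least $\Phi(\beta)$ given $\mathcal F_m$.*

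If $\bar{\mathbf x}_N$ is the last center and is selected in the final iteration, the only later change to the TRs is the addition of its own region. The corollary then covers every point outside the final TRs. If the TRs move again, they may release points that lay outside the domain of maximization in (4). Neither the original proof nor ours covers those points.

### 4.2 The Conjectured Tighter Bound

Section 4.3 of Ngo et al. conjectures that $N$ can be replaced by the total number of queries, written there as $N+T$ and here as $m$. The running average is then taken over all queries. They outline a derivation under the unproved assumption that the global AF is non-negative at every local query. Our proof never uses the sign of an acquisition value, so this assumption is unnecessary.

**Corollary 4.4.** *Suppose that (4) holds with $A_N$ replaced by $\frac1m\sum_{j=1}^m a_j(\mathbf z_j)$. Then the conclusions of Theorem 4.2 and Corollary 4.3 hold with $\epsilon_N$ replaced by*

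$$
\frac{\beta}{\kappa_g}\sqrt{\frac{C_1\gamma_m}{m}}.
$$

## 5 Conclusion

The accuracy guarantee of TRLSE follows from reading the Straddle value as a quantile of the signed error and the information gain as a log-volume. The argument applies to any subset of the queries and to acquisition values of either sign. One proof therefore gives both the published bound and its conjectured refinement, with neither of the auxiliary assumptions previously attached to them.

## References

- J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A):2883–2919, 2019.
- B. Bryan, J. Schneider, R. C. Nichol, C. J. Miller, C. R. Genovese, and L. Wasserman. Active learning for identifying function threshold boundaries. *NIPS*, 2005.
- X. Cai, S. Gomes, and J. Scarlett. Lenient regret and good-action identification in Gaussian process bandits. *ICML*, 2021.
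- A. Gotovos, N. Casati, G. Hitz, and A. Krause. Active learning for level set estimation. *IJCAI*, 2013.
- P. Hennig and R. Garnett. Exact sampling from determinantal point processes. arXiv:1609.06840, 2016.
- Y. Inatsu, S. Takeno, K. Kutsukake, and I. Takeuchi. Active learning for level set estimation using randomized straddle algorithms. arXiv:2408.03144, 2024.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025. arXiv:2506.01393.
- A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.
- A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3), 2012.
- G. Ngo, D. Phan Trong, D. Nguyen, and S. Gupta. High-dimensional level set estimation with trust regions and double acquisition functions. *AISTATS*, 2026. arXiv:2602.12391.
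- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010. arXiv:0912.3995.

## Appendix A: Proof for Theoretical Results

### A.1 Proof of Theorem 4.2

Condition on $\mathcal F_m$, so that $\mathbf z_1,\dots,\mathbf z_m$ are fixed. Put $G=\{j_1,\dots,j_N\}$ and $s_j=\sigma_j(\mathbf z_j)\in[0,1]$.

Choose vectors $v_1,\dots,v_m\in\mathbb R^m$ whose Gram matrix is the positive definite matrix $I+\sigma^{-2}[k(\mathbf z_i,\mathbf z_j)]_{i,j\le m}$. By the least-squares formula and (1), the squared distance from $v_j$ to the span of $v_1,\dots,v_{j-1}$ is

$$
1+\sigma^{-2}k(\mathbf z_j,\mathbf z_j)-\sigma^{-4}\,\mathbf k_j(\mathbf z_j)^\top(I+\sigma^{-2}K_j)^{-1}\mathbf k_j(\mathbf z_j)=1+\sigma^{-2}s_j^2. \tag{5}
$$

Keeping only the vectors indexed by $G$ shrinks each span, so these distances can only grow. By Gram–Schmidt, a Gram determinant is the product of the squared distances from each vector to the span of its predecessors. Hence

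$$
e^{2\gamma_N}\ \ge\ \det[\langle v_i,v_j\rangle]_{i,j\in G}\ \ge\ \prod_{j\in G}\big(1+\sigma^{-2}s_j^2\big)\ \ge\ (1+\sigma^{-2})^{\sum_{j\in G}s_j^2}. \tag{6}
$$

The first step is the definition (2). The last is Bernoulli's inequality $1+cu\ge(1+c)^u$, valid for $c\ge0$ and $u\in[0,1]$. Taking logarithms gives $\sum_{j\in G}s_j^2\le C_1\gamma_N$.

Now let $\mathbf x\in\bar{\mathcal U}_T$ have label $\xi$. Its signed error is Gaussian with mean $-|\mu_m(\mathbf x)-h|$ and standard deviation $\sigma_m(\mathbf x)$, possibly zero. With probability at least $\Phi(\beta)$, it exceeds its mean by at most $\beta\sigma_m(\mathbf x)$. On that event,

$$
\xi\,(h-f(\mathbf x))\ \le\ a_m(\mathbf x)\ \le\ \frac1{\kappa_gN}\sum_{j\in G}a_j(\mathbf z_j)\ \le\ \frac{\beta}{\kappa_gN}\sum_{j\in G}s_j\ \le\ \frac\beta{\kappa_g}\sqrt{\frac1N\sum_{j\in G}s_j^2}\ \le\ \epsilon_N. \tag{7}
$$

The five steps use, in order, (3), (4), (3) again, Cauchy–Schwarz, and (6). ∎

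### A.2 Proof of Corollary 4.3

Let $\mathcal F'\supseteq\mathcal F_m$ be the history at termination. Let $\mu'$ be the corresponding posterior mean, $\xi'$ the label it gives to $\mathbf x$, and $\xi$ the label given by $\mu_m$.

Given $\mathcal F'$, both labels are fixed and their signed errors are Gaussian with the same variance. The mean for $\xi'$ is $-|\mu'(\mathbf x)-h|$, which is at most the mean $\xi\,(h-\mu'(\mathbf x))$ for $\xi$. Therefore

$$
\Pr\big(\xi'(h-f(\mathbf x))\le\epsilon_N\mid\mathcal F'\big)\ \ge\ \Pr\big(\xi\,(h-f(\mathbf x))\le\epsilon_N\mid\mathcal F'\big).
$$

Take expectations given $\mathcal F_m$ and apply Theorem 4.2. ∎

### A.3 Proof of Corollary 4.4

The estimate (6) holds for every nonempty $G\subseteq\{1,\dots,m\}$, with $|G|$ in place of $N$. Take $G=\{1,\dots,m\}$. The modified hypothesis gives the second step of (7), and the other steps are unchanged, with $m$ in place of $N$. The comparison in Appendix A.2 holds for any tolerance, so it applies as well. ∎
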